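# Hyperbolic Functions Regression and Linear Programming in $\widetilde O(d^{2/5}\,\mathrm{nnz}(A)+\mathrm{poly}(d))$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax regression is a standard model problem for the exponential unit in attention. The input-sparsity-time Newton methods known for it, and for its hyperbolic variants, need a strong regularizer and a starting point very close to the optimum. Without these aids and at arbitrary temperature, even the convex form of the problem contains linear programming. For a linear program with constraint matrix $A\in\mathbb R^{n\times d}$, the best known coefficient of $\mathrm{nnz}(A)$ in the running time has been $\sqrt d$ since the work of Lee and Sidford.

We lower this coefficient to $d^{2/5}$. We solve linear programs, cross-entropy softmax regression and $\cosh$ regression in randomized time $\widetilde O(d^{2/5}\,\mathrm{nnz}(A)+\mathrm{poly}(d))$, with polylogarithmic dependence on the accuracy and on all norms. The algorithm needs no warm start, no regularizer in the objective and no assumption on the sparsity pattern. It solves a nested sequence of small convex programs and reads each constraint only as often as that constraint could have changed.

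## 1 Introduction

The attention layer of a large language model turns scores into weights by exponentiating and normalizing them [VSP+17]. A line of work [LSZ23, DLS23, GSY23] isolates this step as a regression problem with a data matrix $A\in\mathbb R^{n\times d}$ and a target $b\in\mathbb R^n$.

Gao, Song and Yin [GSY23] minimize the norm of the rescaled residual
$$u(x)-\langle u(x),\mathbf 1_n\rangle\, b,\qquad u(x)\in\{\exp(Ax),\cosh(Ax),\sinh(Ax)\}.$$
Their Newton method takes $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ time. Its analysis requires a quadratic regularizer that dominates the loss. It also requires an initial point whose distance from the optimum is exponentially small in $R^2$, where $R$ bounds the norms of the data.

We study what happens when both requirements are dropped. We use the convex loss with which softmax units are usually trained.

**Definition 1.1** (Softmax regression). Let $a_i^\top$ be the rows of $A$, and let $o\in\mathbb R^n$ and $c\in\mathbb R^d$. The goal is to minimize
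$$f(x):=\log\sum_{i=1}^n\exp(a_i^\top x+o_i)-c^\top x .$$

This definition has three important special cases.

- Take $o=0$ and $c=A^\top b$ for a probability vector $b$. Then $f$ is the cross-entropy between $b$ and the softmax of $Ax$. Its minimizers are the points where the rescaled residual, with $u(x)=\exp(Ax)$, is orthogonal to the columns of $A$.
- Take the rows $\pm a_i$, the offsets $\mp b_i$ and $c=0$. This gives $\cosh$ regression, $\min_x\sum_i\cosh(a_i^\top x-b_i)$.
- Multiply $A$ and $o$ by a large number. The log-sum-exp then approximates a maximum, so an algorithm with polylogarithmic dependence on the norms solves linear programs.

The last case is the obstacle. For general sparse linear programs, Lee and Sidford [LS14, LS15] achieved time $\widetilde O(\sqrt d\,(\mathrm{nnz}(A)+d^2))$. Later algorithms are nearly optimal for tall dense matrices [BLSS20, BLL+21], but their bounds contain the term $nd$ however sparse $A$ is. This leads to the following question.

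> *Can softmax regression and linear programming be solved to high accuracy, from a cold start, in less than $\sqrt d\cdot\mathrm{nnz}(A)+\mathrm{poly}(d)$ time?*

We show that they can.

**Our contributions.**

- We reduce the coefficient of $\mathrm{nnz}(A)$ for linear programming from $d^{1/2}$ to $d^{2/5}$. To our knowledge this is the first polynomial improvement of that coefficient for arbitrary sparse matrices since [LS15].
- The same bound holds for minimizing any Lipschitz convex function over a polytope, with $\mathrm{poly}(d)$ evaluations of the function.
- We deduce the same bound for softmax regression and $\cosh$ regression at every temperature.

### 1.1 Our Results

**Theorem 1.2** (Main result, informal version of Theorem E.2). *Suppose $\min\{c^\top x: Ax\ge b\}$ has an optimal solution of norm at most $R$. A randomized algorithm finds, with probability at least $1-\delta$, a point $\widetilde x$ with*
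$$c^\top\widetilde x\le \mathrm{OPT}+\epsilon R\|c\|_2,\qquad a_i^\top\widetilde x\ge b_i-\epsilon R\|a_i\|_2\quad\text{for all } i.$$
*Its running time is*
$$\big(d^{2/5}\,\mathrm{nnz}(A)+d^{8}\big)\cdot\mathrm{poly}\log(nd/(\epsilon\delta)).$$

**Theorem 1.3** (Softmax regression, informal version of Theorem E.3). *Suppose $\|a_i\|_2\le R$ for all $i$ and $\|c\|_2\le R$. A point $\widetilde x$ with $f(\widetilde x)\le\min_{\|x\|_2\le R}f(x)+\epsilon$ can be found in the same time, with $R$ also appearing inside the logarithm.*

| Reference | Time for linear programming, up to logarithmic factors |
|---|---|
| [Cla95, LSW15] | $d\cdot\mathrm{nnz}(A)+\mathrm{poly}(d)$ |
| [LS14, LS15] | $d^{1/2}\,\mathrm{nnz}(A)+d^{2.5}$ |
| [BLL+21] | $nd+d^{2.5}$ |
| Theorem 1.2 | $d^{2/5}\,\mathrm{nnz}(A)+d^{8}$ |

We have not optimized the additive term. Our bound is the best in the table when $n\ge d^8$ and the average row has fewer than $d^{3/5}$ nonzero entries. We do not reach true input-sparsity time, and we do not globally minimize the nonconvex squared loss of [GSY23].

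**Roadmap.** Section 2 reviews earlier work, and Section 3 gives definitions and tools. Section 4 explains the ideas. Section 5 states the two main lemmas, Section 6 presents the algorithm, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

**Exponential and softmax regression.** The papers [LSZ23, DLS23, GSY23] give local guarantees for regularized squared losses. For convex exponential-type losses, trust-region and ball-acceleration methods converge globally [CMTV17, CJJ+20]. Lewis weights reduce their dependence on the dimension to $d^{1/3}$ [JLS22, ENV25]. These iteration counts grow polynomially with the range of the scores, so they do not give high-accuracy linear programming.

**Linear programming.** Path following takes $\widetilde O(\sqrt n)$ steps with the logarithmic barrier [Ren88], and $\widetilde O(\sqrt d)$ steps with the weighted barrier of [LS14]. Later work reduces the cost of the steps for dense matrices [CLS19, BLSS20, BLL+21]. A recent preprint [LP26] reaches matrix multiplication time through a fixed-point reduction. Our concern is the coefficient of $\mathrm{nnz}(A)$.

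**Origins of our tools.** Several ingredients are adapted from earlier work.

- Sampling constraints and solving the sampled program goes back to Clarkson [Cla95].
- Minimizing a strictly convex function over shrinking outer approximations is in the spirit of Haugazeau [Hau68].
- The trade-off $T+d/T^2$ in Section 4 is the one behind ball acceleration [CJJ+20]. See also [DN20].
- Sampling from a softmax of stale scores appears in [CJJS24].
- Lazy updates and heavy hitters are central to [CLS19, BLSS20].
- Row rescaling for conic feasibility appears in [Chu15, DVZ20].
- Repeated halving, and the leave-one-out argument in Appendix E.3, follow [CLM+15].

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. The pseudoinverse of $M$ is $M^+$, and $B(y,r)$ is the Euclidean ball of radius $r$ around $y$. We set $(z)_+=\max\{z,0\}$. We assume that $A$ has no zero row, and define the distribution
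$$\nu_i:=\mathrm{nnz}(a_i)/\mathrm{nnz}(A).$$
Time counts operations on real numbers, including $\exp$, $\log$ and square roots.

### 3.1 Conic Feasibility and Frames: Definitions

**Definition 3.1** (Conic feasibility). We are given a number $\kappa\ge2$, a matrix $A$ with unit rows and $\sigma_{\min}(A)\ge1/\kappa$, and a separation oracle for a closed convex cone $\mathcal K\subseteq\mathbb R^d$. We are promised a vector $y^*$ with
$$\|y^*\|_2\le\kappa,\qquad Ay^*\ge\mathbf 1_n,\qquad B(y^*,1)\subseteq\mathcal K .$$
The goal is to find $x\in\mathcal K$ with $Ax>0$.

We fix $y^*$ throughout. The algorithm does not know it.

Let $L:=\lceil\log(4nd\kappa/\delta)\rceil$. The notation $\widetilde O$ hides powers of $L$. "With high probability" means with probability $1-e^{-cL}$, where the constant $c$ can be taken as large as we like. This allows a union bound over all random steps.

A *scaling* is a positive vector $w\in\mathbb R^n$. When $w$ is clear from the context, we write $\bar a_i:=a_i/w_i$.

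**Definition 3.2** (Frame). A frame for $w$ consists of:

- a matrix $C\in\mathbb R^{m\times d}$ with $m=O(dL^2)$, whose rows have norm $O(d)$;
- $O(L)$ matrices $E_l\in\mathbb R^{m\times d}$, and a label $l(i)$ for each row $i$.

The vectors $\alpha_i:=E_{l(i)}\bar a_i$ must satisfy, for all $i\in[n]$ and $j\in[m]$,
$$C^\top\alpha_i=\bar a_i,\qquad \|\alpha_i\|_2\le1,\qquad \sum_{i=1}^n\nu_i\alpha_{ij}^2\le\frac1d. \tag{1}$$
The *size* of the frame is $Z:=\|Cy^*\|_1$.

The vectors $\alpha_i$ are dense and are never written out. By Eq. (1),
$$0<\bar a_i^\top y^*=\langle\alpha_i,Cy^*\rangle\le Z. \tag{2}$$

### 3.2 Basic Tools

**Fact 3.3** ([JL84]). Fix $N$ vectors $z$. With probability $1-\delta$, a scaled Gaussian matrix $\Pi$ with $O(\log(N/\delta))$ rows satisfies $\|z\|_2^2\le\|\Pi z\|_2^2\le2\|z\|_2^2$ for all of them.

**Fact 3.4** ([CW13, CLM+15]). Given $X\in\mathbb R^{n\times d}$, one can compute $H$ with $X^\top X\preceq H\preceq2X^\top X$ in time $\widetilde O(\mathrm{nnz}(X)+d^3)$, with high probability.

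**Fact 3.5** ($\ell_1$ Lewis weights [CP15]). For nonzero $r_1,\dots,r_n\in\mathbb R^d$ there are unique positive numbers $\bar\lambda_i$ with
$$\bar\lambda_i^2=r_i^\top\bar M^+r_i,\qquad\text{where }\bar M:=\sum_jr_jr_j^\top/\bar\lambda_j.$$
Their sum is the dimension of the span of the $r_i$. With high probability, one can compute $\lambda$ with $\bar\lambda\le\lambda\le2\bar\lambda$ in time $\widetilde O(\sum_i\mathrm{nnz}(r_i)+d^3)$.

**Fact 3.6** (Matrix Chernoff [Tro12]). Consider i.i.d. positive semidefinite $d\times d$ matrices of norm at most $\varrho$ whose mean is a projection $P$. With probability $1-\delta$, the average of at least $8\varrho\log(d/\delta)$ of them is $\succeq P/2$.

**Fact 3.7** (Uniform convergence [LLS01]). For a family of sets of VC dimension $k$, a sample of $O((k+\log(1/\delta))/\theta^2)$ i.i.d. points estimates the probabilities of all the sets to within $\theta$, with probability $1-\delta$. Halfspaces in $\mathbb R^d$, and intersections of two halfspaces, have $k=O(d)$.

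**Fact 3.8** (Ellipsoid method [Bub15, Section 2.2]). Let $\Omega\subseteq B(0,R_0)$ be a closed convex set in $\mathbb R^d$ that contains a unit ball and has a separation oracle. Let $\Psi$ be convex with $|\Psi|\le B_0$ on $\Omega$. Then $O(d^2\log(B_0R_0/\xi))$ iterations find $y\in\Omega$ with $\Psi(y)\le\min_\Omega\Psi+\xi$. Each iteration makes one separation query, evaluates $\Psi$ and a subgradient at most once, and takes $O(d^2)$ further time.

## 4 Technique Overview

**Rescaling.** We maintain a scaling $w=\mathbf 1_n+Ax$. By Eq. (2), a frame of size less than $1$ certifies that $w>\mathbf 1_n$, which means $Ax>0$. So it is enough to halve the size of the frame $O(L)$ times. To do this we *raise* the scaling: we double $w_i$ on the rows where $\bar a_i^\top y^*$ is large, and let no $w_i$ fall by more than a small fraction.

**Nested small programs.** To raise the scaling, we minimize a convex function over a growing set of sampled constraints. The function includes an entropy-like regularizer in the frame coordinates $v=Cy$. We output the average of $T$ of the minimizers. A minimizer is accepted when it satisfies nearly all constraints under a softmax distribution. This test only needs each $\bar a_i^\top y$ up to an additive error of about $T$.

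**Reading rows at different rates.** The optimal value of the small program increases by $\widetilde O(d)$ in total, and we use it as a clock. Let $V_j$ be roughly the largest value of $1+|v_j|$ seen so far. While the clock advances by $g$, row $i$ changes by $O(\sqrt{\rho_ig})$, where
$$\rho_i=\sum_j\alpha_{ij}^2V_j.$$
So row $i$ needs only $\widetilde O(\rho_id/T^2)$ readings. A maximal inequality gives $\|V\|_1=\widetilde O(d)$, so the average of $\rho_i$ is $\widetilde O(1)$. If the $\rho_i$ were known, the cost would be $\widetilde O(T+d/T^2)$ times $\mathrm{nnz}(A)$.

**Finding the fast rows.** The $\rho_i$ grow during the run, and we must notice this without reading the rows. For each row we list in advance the coordinates with $\alpha_{ij}^2\ge1/T$, and we track their contribution exactly. The other coordinates add at most $d/T^2$ to $\rho_i$ while $\|V\|_1$ grows by $d/T$. After each such period we estimate all the $\rho_i$ afresh. The total cost is
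$$\widetilde O\big(T+d/T^2+d^2/T^4\big)\cdot\mathrm{nnz}(A),$$
and $T=d^{2/5}$ balances the terms. Without the lists, the same argument gives $\sqrt d$.

## 5 Properties of Frames

### 5.1 Covering Half of the Rows

**Lemma 5.1** (Cover). *Suppose that:*

- *$w\ge\frac12\mathbf 1_n$ is a scaling;*
- *$\pi$ is a distribution with support $S\subseteq[n]$.*

*In time $\widetilde O(\mathrm{nnz}(A)+d^3)$ we can compute a set $S'\subseteq S$ and a matrix $C$ with $O(dL)$ rows. With high probability, they have the following properties, where $\alpha_i:=(C^+)^\top\bar a_i$.*

- *Part 1. $\pi(S')\ge1/2$.*
- *Part 2. For $i\in S'$ we have $C^\top\alpha_i=\bar a_i$ and $\|\alpha_i\|_2\le1/2$. For every $j$ we have $\sum_{i\in S'}\pi_i\alpha_{ij}^2\le1/(4d)$.*
- *Part 3. The rows of $C$ have norm $O(d)$, and $\|Cy^*\|_1\le O(d\sqrt L)\sum_i\pi_i\bar a_i^\top y^*$.*

### 5.2 Raising the Scaling

**Lemma 5.2** (Raise). *Suppose that:*

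- *$A$ and $\mathcal K$ are as in Definition 3.1;*
- *$w$ is a scaling with $1/2\le w_i\le\exp(L^{O(1)})$, and we have a frame for $w$ of size $Z$;*
- *$\pi$ is a distribution on $[n]$, and $\gamma,\zeta\in[L^{-O(1)},1/2]$.*

*Then with high probability Algorithm 2 returns $y\in\mathcal K$ such that the numbers $h_i:=\bar a_i^\top y$ satisfy the following.*

- *Part 1. $-\gamma\le h_i\le\widetilde O(d)$ for all $i\in[n]$.*
- *Part 2. $\sum_{i:\,h_i<1}\pi_i\,\bar a_i^\top y^*\le\zeta Z/d$.*
- *Part 3. The algorithm takes $\widetilde O(d^{2/5}\mathrm{nnz}(A)+d^8)$ time and makes $\widetilde O(d^4)$ oracle calls.*

## 6 Algorithm

### 6.1 The Outer Loop

Let $\zeta=1/(c_1L^2)$ for a large constant $c_1$. Let $N=O(L^3)$ bound the number of calls to Raise in Algorithm 1, and set $\gamma=1/(2N)$.

**Algorithm 1** (Conic feasibility).

1. Set $x\gets0$ and $w\gets\mathbf 1_n$.
2. For each stage $k=0,1,\dots,O(L)$:
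   1. Set $S\gets[n]$.
   2. While $S\neq\emptyset$:
      - Let $\pi$ be $\nu$ conditioned on $S$.
      - If $k\ge1$, repeat the following $\lceil\log_2(d/\zeta)\rceil$ times. Set $x\gets x+\mathrm{Raise}(w,\pi)$, using the frame of stage $k-1$, and then set $w\gets\mathbf 1_n+Ax$.
      - Apply Lemma 5.1 to $w$ and $\pi$, and set $S\gets S\setminus S'$.
   3. Stack the matrices from Lemma 5.1 to form the frame of stage $k$.
3. Return $x$.

### 6.2 The Inner Loop

For a large constant $c_2$, define
$$T:=\lceil d^{2/5}\rceil,\qquad \eta:=\frac{2\log(2n)}{\gamma T},\qquad \Gamma:=\frac{c_2dL}{\zeta},\qquad \xi:=\frac{\gamma^2}{256(4\Gamma+3)}.$$
Let $\psi(z):=(1+|z|)\log(1+|z|)-|z|$. It satisfies
$$\psi(z)\ge(|z|-1)_+,\qquad|\psi'(z)|=\log(1+|z|),\qquad\psi''(z)=\frac1{1+|z|}. \tag{3}$$
For a multiset $J$ of rows and a set $I$ of rows, define
$$\Psi(y):=\sum_{j=1}^m\psi((Cy)_j)+\frac\Gamma{|J|}\sum_{i\in J}(4-\bar a_i^\top y)_+,$$
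$$\Omega_I:=\{y\in\mathcal K:\ \bar a_i^\top y\ge-\gamma/4\text{ for all }i\in I\}.$$
The routine $\mathrm{Solve}(I)$ uses Fact 3.8 to return $y\in\Omega_I$ with $\Psi(y)\le\min_{\Omega_I}\Psi+\xi$.

**Algorithm 2** (Raise).

1. Draw a multiset $J$ of $O(d^3L/\zeta^2)$ i.i.d. rows from $\pi$. Set $I\gets J$, $y\gets\mathrm{Solve}(I)$ and $t\gets\mathbf 0_n$.
2. Throughout the run, use Lemma C.2 to maintain numbers $s_i$ with $|s_i-\bar a_i^\top y|\le1/\eta$.
3. Repeat until $T$ acceptances have occurred:
   1. Draw $O(TL)$ rows with probabilities proportional to $\exp(-t_i-\eta s_i)$. Evaluate them exactly at $y$.
   2. If a drawn row $i$ has $\bar a_i^\top y<-\gamma/2$, add it to $I$ and set $y\gets\mathrm{Solve}(I)$.
   3. Otherwise accept $y$, and set $t_i\gets t_i+\eta(\bar a_i^\top y+\gamma/2)$ for all $i$.
4. Return the average of the $T$ accepted points.

## 7 Conclusion

We have shown that $\sqrt d$ is not the right coefficient of $\mathrm{nnz}(A)$ for linear programming, or for softmax regression from a cold start. The gain comes from random access to the rows, so it does not reduce the number of passes in the streaming model.

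Three questions remain. Can the fast rows be found at no extra cost, which would give the exponent $1/3$? Can the additive term be brought close to $d^\omega$? Is true input-sparsity time possible?

## Appendix

**Roadmap.** Appendix A proves Lemma 5.1. Appendix B bounds the movement of the iterates, and Appendix C maintains the row values. Appendix D proves Lemma 5.2. Appendix E proves the main theorems.

## A Construction of Frames

*Proof of Lemma 5.1.* Apply Fact 3.5 to the vectors $r_i:=\pi_i\bar a_i$ for $i\in S$. Define
$$\Lambda:=\|\lambda\|_1\in[1,2d],\qquad M:=\sum_{i\in S}r_ir_i^\top/\lambda_i\succeq\bar M/2,\qquad S':=\{i\in S:\lambda_i\le4d\pi_i\}.$$
Let $m:=\lceil c\Lambda L\rceil$ for a large constant $c$, and let $c_0:=16d\sqrt{\Lambda/m}$. Draw the $m$ rows of $C$ independently. Each row equals $c_0r_i^\top/\lambda_i$ with probability $\lambda_i/\Lambda$.

**Proof of Part 1.** We have $\pi(S\setminus S')\le\Lambda/(4d)\le1/2$.

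**Proof of Part 2.** We have $\mathbb E[C^\top C]=256d^2M$. After whitening by $M$, each normalized summand has norm $\Lambda\, r_i^\top M^+r_i/\lambda_i^2\le2\Lambda$. Fact 3.6 therefore gives
$$C^\top C\succeq128d^2M\succeq64d^2\bar M.$$
All three matrices have the span of the $r_i$ as their range. Hence $C^\top\alpha_i=\bar a_i$. For $i\in S'$,
$$\|\alpha_i\|_2^2=\bar a_i^\top(C^\top C)^+\bar a_i\le\frac{\bar\lambda_i^2}{64d^2\pi_i^2}\le\frac14,$$
where the second step uses Fact 3.5 and the third uses the definition of $S'$. Also,
$$\sum_{i\in S'}\pi_i\bar a_i\bar a_i^\top=\sum_{i\in S'}\frac{r_ir_i^\top}{\pi_i}\preceq4dM\preceq\frac{C^\top C}{32d}.$$
Conjugating by $C^+$ gives $\sum_{i\in S'}\pi_i\alpha_i\alpha_i^\top\preceq I_m/(32d)$. The diagonal entries give the claim.

**Proof of Part 3.** Let $\mu(y):=\sum_i|r_i^\top y|$. By Cauchy–Schwarz, $|r_i^\top y|\le\bar\lambda_i\|y\|_{\bar M}$. Therefore
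$$\|y\|_{\bar M}^2=\sum_i(r_i^\top y)^2/\bar\lambda_i\le\|y\|_{\bar M}\,\mu(y),$$
and so $|r_i^\top y|\le\lambda_i\mu(y)$.

Thus every coordinate of $Cy$ has absolute value at most $c_0\mu(y)\le32d\|y\|_2$. This bounds the row norms. The absolute value of each coordinate has mean $c_0\mu(y)/\Lambda$. Since $m/\Lambda\ge cL$, the scalar Chernoff bound gives
$$\|Cy^*\|_1\le2mc_0\,\mu(y^*)/\Lambda=O(d\sqrt L)\,\mu(y^*).\qquad\square$$

## B Movement of the Iterates

Let $y^0,\dots,y^Q$ be the successive outputs of Solve in Algorithm 2. Define
$$v^q:=Cy^q,\qquad g_q:=\Psi(y^q)+2\xi q.$$
Let $V_j^q$ be the smallest power of two that is at least $1+\max_{p\le q}|v_j^p|$.

**Lemma B.1.** *Under the conditions of Lemma 5.2, the following hold.*

- *Part 1. $\|v^q\|_\infty\le4\Gamma+2$ and $\|v^q\|_1\le m+4\Gamma+1$.*
- *Part 2. For $p<q$,*
$$D(p,q):=\sum_{j=1}^m\frac{(v_j^q-v_j^p)^2}{1+\max\{|v_j^p|,|v_j^q|\}}\le4(g_q-g_p).$$
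- *Part 3. $Q=\widetilde O(d^2)$ and $0\le g_0\le\dots\le g_Q\le8\Gamma+2$.*
- *Part 4. $\|V^Q\|_1=\widetilde O(d)$.*

**Proof of Part 1.** The origin lies in every $\Omega_I$. So $0\le\Psi(y^q)\le\Psi(0)+\xi\le4\Gamma+1$. Both bounds now follow from Eq. (3).

**Proof of Part 2.** The feasible sets shrink over time. So the midpoint of $y^p$ and $y^q$ was feasible when $y^p$ was computed. Hence
$$\Psi(y^p)-\xi\le\Psi\Big(\frac{y^p+y^q}2\Big)\le\frac{\Psi(y^p)+\Psi(y^q)}2-\frac{D(p,q)}8,$$
where the first step is the guarantee of Solve, and the second uses the formula for $\psi''$ and the convexity of the hinge terms. Rearranging gives
$$D(p,q)\le4\big(\Psi(y^q)-\Psi(y^p)+2\xi\big)\le4(g_q-g_p).$$

**Proof of Part 3.** Let $i$ be the row added after $y^q$. Then $\langle\alpha_i,v^{q+1}-v^q\rangle\ge\gamma/4$. Since $\|\alpha_i\|_2\le1$, we get $\|v^{q+1}-v^q\|_2\ge\gamma/4$. By Part 1,
$$D(q,q+1)\ge\frac{\gamma^2}{16(4\Gamma+3)}=16\xi.$$
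Part 2 now gives $\Psi(y^{q+1})-\Psi(y^q)\ge2\xi$. Thus $2\xi Q\le4\Gamma+1$, which proves both claims.

**Proof of Part 4.** We use the dyadic argument of Rademacher and Menshov. Let $z_j^q:=(1+|v_j^q|)^{1/2}$. Then $|z_j^q-z_j^p|\le|v_j^q-v_j^p|/(z_j^q+z_j^p)$, so
$$\|z^q-z^p\|_2^2\le D(p,q).$$
Let $\mathcal D_k$ be the family of intervals $[a2^k,(a+1)2^k]\subseteq[0,Q]$ with $a$ an integer. Every interval $[0,q]$ is a union of non-overlapping intervals, at most one from each $\mathcal D_k$. Therefore
$$\max_qz_j^q\le z_j^0+\sum_k\Big(\sum_{[p,p']\in\mathcal D_k}(z_j^{p'}-z_j^p)^2\Big)^{1/2}.$$
Take the $\ell_2$ norm over $j$. For each $k$, the bounds of Part 2 telescope to at most $4g_Q$. So
$$\Big(\sum_j\max_q(1+|v_j^q|)\Big)^{1/2}\le\|z^0\|_2+O(\log(Q+2))\sqrt{g_Q}=\widetilde O(\sqrt d),$$
where the last step uses Parts 1 and 3. Rounding to powers of two costs a factor of two. $\square$

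## C Maintaining the Row Values

### C.1 Heavy Coordinates

**Lemma C.1.** *In time $\widetilde O(T\,\mathrm{nnz}(A)+d^3)$ we can compute, with high probability, sets $H_i\subseteq[m]$ such that*
$$|H_i|\le2T,\qquad H_i\supseteq\{j:\alpha_{ij}^2\ge1/T\}.$$
*In the same time we can compute the values $\alpha_{ij}$ for all $j\in H_i$.*

*Proof.* Arrange $[m]$ as the leaves of a complete binary tree, padding with zero coordinates if necessary. For a node $\beta$, let $P_\beta$ be the projection onto the coordinates below it. Apply Fact 3.3 to all the vectors $P_\beta\alpha_i$, and precompute the matrices $\Pi P_\beta E_l$. The estimate $\|\Pi P_\beta\alpha_i\|_2^2$ then costs $\widetilde O(\mathrm{nnz}(a_i))$ time.

For each row, search from the root and keep only the nodes whose estimate is at least $1/T$. Every ancestor of a coordinate with $\alpha_{ij}^2\ge1/T$ is kept. The estimates on one level sum to at most $2\|\alpha_i\|_2^2\le2$, so at most $2T$ nodes per level are kept. Let $H_i$ be the set of leaves kept. Each value $\alpha_{ij}$ costs $O(\mathrm{nnz}(a_i))$ time. $\square$

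### C.2 Lazy Evaluation

**Lemma C.2.** *Under the conditions of Lemma 5.2, we can maintain numbers $s_i$ with $|s_i-\bar a_i^\top y^q|\le1/\eta$ for all $i$ and $q$, with high probability. The total time is*
$$\widetilde O\big((T+d/T^2+d^2/T^4)\,\mathrm{nnz}(A)+d^4\big).$$

*Proof.* Define $\rho_i(V):=\sum_j\alpha_{ij}^2V_j$. For $p<q$,
$$\big(\bar a_i^\top(y^q-y^p)\big)^2=\langle\alpha_i,v^q-v^p\rangle^2\le\rho_i(V^q)\,D(p,q)\le4\rho_i(V^q)(g_q-g_p), \tag{4}$$
where the three steps use Eq. (1), Cauchy–Schwarz, and Part 2 of Lemma B.1.

**Estimating $\rho_i$.** We keep a reference vector $V^{\rm ref}$. A *refresh* sets $V^{\rm ref}$ to the current $V$, draws a new matrix $\Pi$, and computes for every row
$$\widehat\rho_i:=\|\Pi\,\mathrm{diag}(V^{\rm ref})^{1/2}E_{l(i)}\bar a_i\|_2^2\in[\rho_i(V^{\rm ref}),2\rho_i(V^{\rm ref})].$$
This takes $\widetilde O(\mathrm{nnz}(A)+d^2)$ time. We refresh at the start, and whenever a new iterate makes $\|V-V^{\rm ref}\|_1>d/T$. By Part 4 of Lemma B.1, there are $\widetilde O(T)$ refreshes.

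We maintain the numbers
$$\sigma_i:=\widehat\rho_i+\sum_{j\in H_i}\alpha_{ij}^2(V_j-V_j^{\rm ref})+\frac d{T^2}.$$
The coordinates outside $H_i$ contribute at most $(1/T)(d/T)$ to $\rho_i(V)-\rho_i(V^{\rm ref})$. Hence
$$\rho_i(V)\le\sigma_i\le2\rho_i(V^Q)+d/T^2. \tag{5}$$
For each $j$ we store the list of rows $i$ with $j\in H_i$. When $V_j$ changes, we update $\sigma_i$ for the rows in that list. Each $V_j$ changes $O(\log\Gamma)$ times, so there are $\widetilde O(nT)$ such updates.

**Reading the rows.** Let $p_i$ be the last iterate at which $s_i$ was computed exactly, with $p_i=0$ initially. Keep the rows in a heap ordered by the deadline
$$g_{p_i}+\frac1{4\eta^2\sigma_i}.$$
When $y^q$ arrives, first update $V$, the $\sigma_i$ and the heap. Then, for every row whose deadline is less than $g_q$, set $s_i\gets\bar a_i^\top y^q$ and $p_i\gets q$. By Eqs. (4) and (5), every other row has error at most $1/\eta$.

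By Eq. (5), row $i$ is read at most $1+4\eta^2g_Q\,(2\rho_i(V^Q)+d/T^2)$ times. By Eq. (1) and Lemma B.1,
$$\sum_i\nu_i\rho_i(V^Q)\le\|V^Q\|_1/d=\widetilde O(1),\qquad \eta^2g_Q=\widetilde O(d/T^2).$$
So all readings together cost $\widetilde O(1+d/T^2+d^2/T^4)\cdot\mathrm{nnz}(A)$. The remaining work is $\widetilde O(d^2)$ per iterate, since Solve supplies $\Psi(y^q)$.

**Adaptivity.** The iterates depend on earlier random choices, but this causes no difficulty. The success event of Lemma C.1 does not involve the iterates. Each refresh draws $\Pi$ after $V^{\rm ref}$ is fixed. On these success events, the argument above is deterministic. $\square$

## D Analysis of the Inner Loop

We now prove Lemma 5.2. The output lies in $\mathcal K$ because $\mathcal K$ is convex.

**Proof of Part 1.** Let $\Phi:=\sum_ie^{-t_i}$, which is initially $n$. Consider one test, and define
$$\omega_i:=\exp\big(-t_i-\eta(\bar a_i^\top y+\gamma/2)\big).$$
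Call row $i$ *violated* if $\bar a_i^\top y<-\gamma/2$.

By Lemma C.2, the sampling probabilities are within a factor $e^2$ of $\omega_i/\|\omega\|_1$. So if the violated rows carry more than a $1/(2T)$ fraction of $\|\omega\|_1$, the test finds one with high probability.

We may therefore assume that at every acceptance they carry at most this fraction. All other rows have $\omega_i\le e^{-t_i}$. So the new potential satisfies
$$\|\omega\|_1\le\frac{\Phi}{1-1/(2T)}.$$
After $T$ acceptances we have $\Phi\le2n$, and hence $t_i\ge-\log(2n)$ for every $i$. Thus
$$h_i=\frac{t_i}{\eta T}-\frac\gamma2\ge-\gamma.$$
The upper bound on $h_i$ follows from $\|\alpha_i\|_2\le1$ and Part 1 of Lemma B.1.

**Proof of Part 2.** Write $\bar u_i:=\bar a_i^\top y^*$. By Eq. (2), $\bar u_i\in(0,Z]$.

Let $y$ be any output of $\mathrm{Solve}(I)$. The point $y+y^*/Z$ also lies in $\Omega_I$, because $\mathcal K$ is a convex cone and $\bar u_i>0$. Moving to this point has two effects.

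- It changes $Cy$ by $1$ in $\ell_1$ norm. By Eq. (3) and Part 1 of Lemma B.1, the first sum in $\Psi$ increases by at most $\log(4\Gamma+4)$.
- No hinge increases, and each hinge with $\bar a_i^\top y\le3$ decreases by exactly $\bar u_i/Z$.

Since $\Psi$ cannot decrease by more than $\xi$, we obtain
$$\frac1{|J|}\sum_{i\in J:\ \bar a_i^\top y\le3}\bar u_i\le\frac{\log(4\Gamma+4)+\xi}\Gamma\,Z\le\frac{\zeta Z}{4d}, \tag{6}$$
where the second step holds for a large enough $c_2$.

Every iterate has $\bar a_i^\top y\ge-\gamma/4$ for $i\in J$. So if $i\in J$ and $h_i<1$, then at least half of the accepted points have $\bar a_i^\top y\le3$. Averaging Eq. (6) over the accepted points gives
$$\frac1{|J|}\sum_{i\in J:\ h_i<1}\bar u_i\le\frac{\zeta Z}{2d}.$$

It remains to pass from $J$ to $\pi$. As $y$ and $\tau$ vary, the sets $\{i:\bar a_i^\top y^*>\tau,\ \bar a_i^\top y<1\}$ are cut out by two halfspaces. By Fact 3.7, the sample $J$ estimates all their probabilities to within $\zeta/(2d)$. Integrating over $\tau\in[0,Z]$ proves the claim.

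**Proof of Part 3.** We first check the conditions of Fact 3.8. Suppose $\Psi(y)\le4\Gamma$. By Eqs. (1) and (3),
$$\|y\|_2\le\kappa\sqrt n\,\|Ay\|_\infty\le\kappa\sqrt n\,\|w\|_\infty(m+4\Gamma).$$
So we may intersect $\Omega_I$ with a ball of radius $R_0=\exp(L^{O(1)})$, chosen at least $\kappa+1$, without changing the minimum. The resulting set contains $B(y^*,1)$, because $A$ has unit rows and $Ay^*\ge\mathbf 1_n$. On this set $\Psi\le\exp(L^{O(1)})$.

One call to Solve therefore takes $\widetilde O(d^2)$ iterations. Each iteration makes one oracle call and evaluates $\widetilde O(d^3)$ rows. There are $Q+1=\widetilde O(d^2)$ calls. In total they use $\widetilde O(d^4)$ oracle calls and $\widetilde O(d^8)$ time.

We store the sampling weights in a binary tree of partial sums. The tree is updated when some $s_i$ changes, and rebuilt after each acceptance. The $T+Q$ tests cost $\widetilde O(d^4)$ time, and the acceptances cost $\widetilde O(T\,\mathrm{nnz}(A))$ time. Finally, $T+d/T^2+d^2/T^4=O(d^{2/5})$ in Lemma C.2. $\square$

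## E Main Result

### E.1 Convergence

**Theorem E.1.** *With probability at least $1-\delta$, Algorithm 1 solves the problem of Definition 3.1. It takes $\widetilde O(d^{2/5}\mathrm{nnz}(A)+d^8)$ time and makes $\widetilde O(d^4)$ oracle calls.*

*Proof.*

**Number of calls.** Each pass of the while loop at least halves $\nu(S)$, and every $\nu_i\ge1/(nd)$. So a stage has $O(L)$ passes, each making $O(L)$ calls to Raise. This gives $N=O(L^3)$ calls in total.

**Bounds on the scaling.** A call to Raise replaces $w_i$ by $w_i(1+h_i)$. By Part 1 of Lemma 5.2, we always have $w_i\le\exp(O(L^4))$. Since $(1-\gamma)^N\ge1/2$, no $w_i$ ever falls below half of any of its earlier values. In particular $w_i\ge1/2$.

**Validity of the frames.** Let $C_1,C_2,\dots$ be the matrices produced in one stage, and let $C$ be their stack. Give the label $l$ to the rows removed in pass $l$. Let $E_l$ equal $(C_l^+)^\top$ in block $l$ and zero elsewhere.

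Under any later scaling, each $\alpha_i$ is its value from Lemma 5.1 multiplied by a factor of at most $2$. Also $\nu_i\le\pi_i$ on $S$. So Part 2 of Lemma 5.1 gives Eq. (1) for every later scaling.

**Progress per stage.** Let $Z$ be the size of the previous frame. Fix one pass, and let $\mu:=\sum_i\pi_i\bar a_i^\top y^*$. At the start of the pass, $\mu\le Z$ by Eq. (2).

A call to Raise at least halves the terms with $h_i\ge1$, and at most doubles the others. By Part 2 of Lemma 5.2,
$$\mu_{\rm new}\le\mu/2+2\zeta Z/d.$$
After $\lceil\log_2(d/\zeta)\rceil$ calls, $\mu\le5\zeta Z/d$. By Part 3 of Lemma 5.1, the new frame has size at most
$$O(L)\cdot O(d\sqrt L)\cdot5\zeta Z/d\le Z/2,$$
where the last step holds for a large enough $c_1$.

**Termination.** By Part 3 of Lemma 5.1, the frame of stage $0$ has size $O(dL^{3/2}\kappa)$. After $O(L)$ stages the size is less than $1$. Eq. (2) then gives $w_i>a_i^\top y^*\ge1$ for all $i$. Hence $Ax=w-\mathbf 1_n>0$.

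The vector $x$ is a sum of points of $\mathcal K$, so $x\in\mathcal K$. The cost follows from Lemmas 5.1 and 5.2. $\square$

### E.2 Application to Linear Programming

**Theorem E.2** (Formal version of Theorem 1.2). *Suppose that:*

- *$P:=\{x:Ax\ge b,\ \|x\|_2\le R\}$ is nonempty;*
- *$f$ is convex and $G$-Lipschitz on $B(0,R)$, and is given by a value and subgradient oracle;*
- *$\epsilon,\delta\in(0,0.1)$.*

*Then with probability at least $1-\delta$ we can find $\widetilde x\in B(0,R)$ such that*
$$f(\widetilde x)\le\min_Pf+\epsilon GR,\qquad a_i^\top\widetilde x\ge b_i-\epsilon R\|a_i\|_2\quad\text{for all } i.$$
*Up to a factor $\mathrm{poly}\log(nd/(\epsilon\delta))$, this takes $d^{2/5}\mathrm{nnz}(A)+d^8$ time and $d^4$ oracle calls.*

*Proof.* Rescale so that $R=G=1$ and $\|a_i\|_2=1$. We may assume $|b_i|\le1$, since $P$ is nonempty and any $b_i<-1$ can be replaced by $-1$. Let $x^*$ minimize $f$ on $P$.

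For a threshold $\tau$, define the cone
$$\mathcal K_\tau:=\{0\}\cup\{(sx,s):\ s>0,\ \|x\|_2\le1,\ f(x)\le\tau\}\subseteq\mathbb R^{d+1}.$$
A separation query for $\mathcal K_\tau$ needs at most one call to the oracle for $f$.

As rows, take $(a_i,\epsilon-b_i)$ for $i\in[n]$ and $(\pm e_k,2)$ for $k\in[d]$. Their norms are at most $3$, and we normalize them. The last $2d$ rows make the smallest singular value at least $1/2$.

Suppose $\tau\ge f(x^*)+\epsilon$. Let $x':=(1-\epsilon/2)x^*$ and $y^*:=(20/\epsilon)(x',1)$. Every normalized row has inner product at least $1$ with $y^*$. Every point of $B(y^*,1)$ has the form $(sx,s)$ with $s>0$ and $\|x-x'\|_2\le\epsilon/2$, so it lies in $\mathcal K_\tau$.

Thus Definition 3.1 holds with $\kappa=30/\epsilon$. Theorem E.1 returns a point $(sx,s)$ with
$$s>0,\qquad \|x\|_2\le1,\qquad f(x)\le\tau,\qquad Ax>b-\epsilon\mathbf 1_n.$$

Now run a binary search over $\tau\in f(0)+\epsilon\mathbb Z$ with $|\tau-f(0)|\le2$. Stop any run that exceeds its time bound, and check every output directly. With high probability, all runs with $\tau\ge f(x^*)+\epsilon$ succeed. So the search ends with a successful run at some $\tau\le f(x^*)+2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. $\square$

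### E.3 Application to Softmax and Hyperbolic Regression

**Theorem E.3** (Formal version of Theorem 1.3). *Suppose that:*

- *$f$ is as in Definition 1.1;*
- *$R\ge1$, $\|c\|_2\le R$, and $\|a_i\|_2\le R$ for all $i$;*
- *$\epsilon,\delta\in(0,0.1)$.*

*Then with probability at least $1-\delta$ we can find $\widetilde x$ with $f(\widetilde x)\le\min_{\|x\|_2\le R}f(x)+\epsilon$ in time*
$$\big(d^{2/5}\mathrm{nnz}(A)+d^8\big)\cdot\mathrm{poly}\log(ndR/(\epsilon\delta)).$$

For $\cosh$ regression, this guarantee is a multiplicative error of $e^\epsilon$.

*Proof.*

**Step 1. Removing the logarithm.** Shift $o$ so that $\max_io_i=0$. We have
$$f(x)+1=\min_\theta\Big(\sum_i\exp(a_i^\top x+o_i-\theta)+\theta-c^\top x\Big).$$
For $\|x\|_2\le R$, the optimal $\theta$ satisfies $|\theta|\le R^2+\log n$. Treat $\theta$ as one more coordinate of $x$, and replace $R$ by $2R^2+\log n$. It then suffices to minimize
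$$F(x):=\sum_i\exp(a_i^\top x+o_i)-c^\top x$$
over $B(0,R)$. Let $x^*$ be a minimizer, and let $U:=n+R^2$.

We start at $0$ and never increase $F$. Hence the optimality gap is at most $U$. The sum of the exponentials is also at most $U$, both at the iterates and at $x^*$.

Let $\beta:=\max\{256,\ 2+2\log(nU/\epsilon)\}$. Suppose the current point $x$ has gap $\Delta:=F(x)-F(x^*)\ge\epsilon$, and that we know a number $\widehat\Delta\in[\Delta,2\Delta]$. We show how to decrease $F$ by $\Delta/(2\beta)$ with probability at least $1/2$.

Write $p_i:=\exp(a_i^\top x+o_i)$, $h^*:=x^*-x$ and $z_i:=a_i^\top h^*$. Then
$$\Delta\ge\sum_ip_i\big(1+(z_i-1)e^{z_i}\big)\ge\frac14\sum_ip_i\min\{z_i^2,1\}. \tag{7}$$
The first step uses $\nabla F(x^*)^\top(x-x^*)\ge0$. For the second, note that $1+(z-1)e^z=z^2\int_0^1se^{sz}\,ds$. This is at least $(1-2/e)z^2$ on $[-1,1]$, and it increases as $z$ moves away from $0$.

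**Step 2. Isolating the rows that may move far.** Sample each row independently with probability $q_i:=\min\{1,p_i/(40\widehat\Delta)\}$. Define
$$M:=\frac{I_d}{4R^2}+\sum_{i\text{ sampled}}a_ia_i^\top,\qquad \ell_i:=a_i^\top M^{-1}a_i.$$
By Eq. (7) and Markov's inequality, $\sum_{i\text{ sampled}}\min\{z_i^2,1\}<1$ with probability at least $0.9$. In that case $h^{*\top}Mh^*\le2$.

Use Facts 3.3 and 3.4 to compute estimates $\widehat\ell_i\in[\ell_i,4\ell_i]$. Let $S:=\{i:\widehat\ell_i\ge4\}$. For $i\notin S$, Cauchy–Schwarz gives $z_i^2\le8$. So by Eq. (7),
$$\sum_{i\notin S}p_iz_i^2\le32\Delta. \tag{8}$$

Next we bound the mass of $S$. Let $M_{-i}$ be $M$ with the term of row $i$ omitted. Let $\mathcal E_i$ be the event $a_i^\top M_{-i}^{-1}a_i\ge1$, which is independent of whether $i$ is sampled.

A sampled row has $\ell_i<1$. So every $i\in S$ is unsampled, has $q_i<1$, and satisfies $\mathcal E_i$. On the other hand, a sampled row that satisfies $\mathcal E_i$ has $\ell_i\ge1/2$, and the $\ell_i$ of the sampled rows sum to at most $d$. Therefore
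$$\mathbb E\sum_{i\in S}q_i\le\sum_iq_i\Pr[\mathcal E_i]\le2d.$$
With probability at least $0.9$, we thus have $\sum_{i\in S}p_i\le800d\widehat\Delta$.

**Step 3. A small surrogate.** For $i\in S$, define $W_i:=e\,p_i+\epsilon/n$ and $\tau_i:=\log(W_i/p_i)\ge1$. For $i\notin S$, define $\tau_i:=1$. Let $W:=\sum_{i\in S}W_i$, so that $W=O(d\widehat\Delta)$. Call $h$ *safe* if $a_i^\top h\le\tau_i$ for all $i$.

Let $\chi(z):=e^z$ for $z\le0$ and $\chi(z):=1+z$ for $z>0$. Draw a multiset $J$ of $\widetilde O(d^3)$ rows from $S$ with probabilities $W_i/W$. Define
$$\widehat F_S(h):=\frac W{|J|}\sum_{i\in J}\chi(a_i^\top h-\tau_i),$$
with $\widehat F_S:=0$ if $S$ is empty. For safe $h$, the values $\chi(a_i^\top h-\tau_i)$ lie in $[0,1]$. Their superlevel sets are halfspaces in the variables $(a_i,\tau_i)$. Applying Fact 3.7 and integrating over the level, we get for all safe $h$
$$\Big|\widehat F_S(h)-\sum_{i\in S}p_ie^{a_i^\top h}\Big|\le\frac\Delta{16\beta}. \tag{9}$$

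Use Fact 3.4 to compute a matrix $H$ between $\sum_{i\notin S}p_ia_ia_i^\top$ and twice that matrix. Define
$$\widehat F(h):=\widehat F_S(h)+\sum_{i\notin S}p_i(1+a_i^\top h)+h^\top Hh-c^\top(x+h).$$
This function is convex, and is $\mathrm{poly}(n,R)$-Lipschitz on $B(0,2R)$. Once its linear part has been computed, it can be evaluated in $\widetilde O(d^4)$ time.

We have $1+z\le e^z\le1+z+z^2$ for $z\le1$. Together with Eq. (9), this shows that every safe $h$ satisfies
$$F(x+h)-\frac\Delta{16\beta}\le\widehat F(h)\le F(x+h)+h^\top Hh+\frac\Delta{16\beta}. \tag{10}$$

**Step 4. Progress.** Use Theorem E.2 to minimize $\widehat F$ subject to $\|x+h\|_2\le R$ and $a_i^\top h\le\tau_i-1/2$ for all $i$. Choose the accuracy so that the output $h$ is safe and its objective error is at most $\Delta/(8\beta)$.

The point $h^*/\beta$ is feasible for this program:

- For $i\notin S$ we have $|z_i|\le3$.
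- For $i\in S$ we have $z_i\le\log(U/p_i)\le\tau_i+\log(nU/\epsilon)\le\beta\tau_i/2$.

Therefore
$$
\begin{aligned}
F(x+h)&\le\widehat F(h^*/\beta)+\frac{3\Delta}{16\beta}\\
&\le F(x+h^*/\beta)+\frac{64\Delta}{\beta^2}+\frac\Delta{4\beta}\\
&\le F(x)-\frac\Delta{2\beta},
\end{aligned}
$$
where the first step uses Eq. (10) and the accuracy of $h$, the second uses Eqs. (8) and (10), and the third uses convexity and $\beta\ge256$.

**Step 5. Number of iterations.** In each round, try every guess $\widehat\Delta=2^k\epsilon\le2U$, stop any run that exceeds its time bound, and keep the best point seen so far. Conditioned on the past, a round that starts with gap at least $\epsilon$ multiplies the gap by at most $1-1/(2\beta)$ with probability at least $1/2$. So $O(\beta\log(U/\epsilon)+\log(1/\delta))$ rounds suffice. $\square$
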